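# Eliminating Bad Local Minima in Deep ReLU Networks: Near-Global Optimality at Nearly Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Sun and Srikant showed that certain regularized networks have a coercive loss whose local minima all classify the training set correctly. Their deep networks use single-channel convolutions followed by rectified quadratic units, and their local minima need not be close to optimal. We study fully connected ReLU networks with $L$ hidden layers, any $n$ distinct inputs, any number of outputs and any convex loss. The benchmark is the best network of *unlimited width* with weight decay on the outer layers and spectral norm at most one in the inner layers.

We give an explicit coercive regularizer, independent of the labels, under which every local minimum is within $\varepsilon$ of this benchmark once the width is $\tilde O(nL^2/\varepsilon^2)$. The same holds at every second-order stationary point, differentiable or not. The dependence on $n$ is optimal up to logarithms. At width $2n(n+1)$, whatever the depth, a second regularizer makes every local minimum exactly global. The main idea is to rescale one neuron while the others compensate for it, which avoids all downstream ReLU kinks at a cost controlled by a leverage score.

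## 1 Introduction

When can local search be trusted to find the best neural network? It must not stop at a poor local minimum, and it must not escape to infinity. Liang, Sun and Srikant [1] proposed that landscape analysis should exclude both failures together. They achieved this with neuron-wise regularizers whose coefficients are generic.

Their result leaves two gaps. First, a local minimum counts as good if it has zero training error, and they point out that they do not prove it minimizes the loss. With $n$ linearly independent features any labels can be fitted, so zero error says little about the features that were learned. Second, the lower layers of their network serve only to keep the inputs distinct. We therefore ask:

> *Can a standard deep ReLU network of moderate width have a coercive loss whose local minima are all as good as the best regularized network of any width?*

We show that it can, at a width nearly linear in the sample size.

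### 1.1 Our Strategy: An Inactive Neuron in Every Layer

As in [1, 2], we first find inactive neurons and then perturb them. To certify that all layers are nearly optimal, we need an inactive neuron in every layer.

Counting dimensions, as in [1], is too costly for this. An inner layer interacts with its neighbors through $n\times n$ Gram matrices, so the count gives about $n^2$ neurons. A curvature argument meets a different obstacle: a small neuron may be held in place by ReLU kinks in later layers.

We rescale one neuron and adjust the next weight matrix so that all later pre-activations stay fixed. The loss is smooth along this curve. A slightly concave penalty then forces each active neuron to use a definite share of a budget of order $nL/\varepsilon$, which bounds the number of active neurons. Each inactive neuron yields an inequality between two quadratic forms. These inequalities chain across the layers into a certificate against networks of every width.

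### 1.2 Overview of Main Results

All three losses below are coercive.

- With one hidden layer, one output and $n+2$ neurons, adding a single product term to weight decay makes every local minimum global. The optimal value does not change (Theorem 1).
- With $L$ hidden layers of width $\tilde O(nL^2/\varepsilon^2)$, every second-order stationary point is $\varepsilon$-optimal among networks of all widths (Theorem 2). This is the main result. In classification it gives zero training error and nearly maximal margin.
- With width $2n(n+1)$ and any depth, every local minimum is exactly global (Theorem 3).

### 1.3 Related Works

Deep linear networks have no suboptimal local minima [3]. For nonlinear networks, an extra exponential neuron removes bad local minima [4], but descent may then diverge [5]. The work [1] addresses divergence, and its sequel [6] bounds the training and test error at local minima of two-layer ReLU networks. Nguyen and Hein [7] use full-rank features to treat unregularized losses under nondegeneracy assumptions.

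Haeffele and Vidal [2] study sums of parallel homogeneous subnetworks. They prove that a local minimum is global *if* one subnetwork vanishes, and they construct non-increasing paths to global minima. Such paths also exist for two-layer ReLU networks with weight decay [8], but they do not exclude flat bad minima. Boursier et al. [9] exclude bad minima from most activation regions at width of order $\min(n^d,2^n)$. Convex reformulations are known for deep networks built from parallel subnetworks [10]. We know of no earlier result that makes all local minima of a coercive deep fully connected ReLU loss globally or nearly globally optimal.

Several of our tools have precedents. Jacot et al. [11] rewrite deep weight decay in terms of activations and Gram matrices. They show that $n(n+1)$ neurons per layer can represent an optimum, and that $n^2/4$ may be needed. We use their change of variables, and Theorem 3 uses their dimension count. Our product penalties are analogues of the determinant perturbation of Burer and Monteiro [12]. Pieper and Petrosyan [13] use concave penalties with finite slope to sparsify shallow networks. Our use of leverage scores is inspired by spectral sparsification [14]. Log-determinants of feature matrices appear as training objectives in [15], and side-by-side combination of networks is used to prove convexity in [16].

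### 1.4 Discussions on the Scope of the Results

The deep regularizers depend on the training inputs through the hidden layers, although not on the labels. The loss in Theorem 2 contains a barrier and is infinite when a layer has rank below $n$. The other two losses are finite everywhere. Our benchmark bounds the inner layers in spectral norm, and we make no claim about Frobenius weight decay on all layers. We do not bound running time.

## 2 Preliminaries

**Network.** Let $X\in\mathbb R^{d\times n}$ have the inputs as its columns, and let $\sigma(t)=\max\{t,0\}$ act entrywise. A network $\theta=(W_1,\dots,W_{L+1})$ with $L$ hidden layers of width $m$ and $c$ outputs computes
$$H_0=X,\qquad Z_k=W_kH_{k-1},\qquad H_k=\sigma(Z_k),\qquad f=Z_{L+1}\in\mathbb R^{c\times n}.$$
For neuron $v$ in layer $k$, we write $w_v,z_v,h_v$ for row $v$ of $W_k,Z_k,H_k$, viewed as column vectors. We write $u_v$ for column $v$ of $W_{k+1}$. The neuron is *inactive* if $z_v=0$. For matrices, $\|\cdot\|$ is the spectral norm, while $\|\theta\|$ is the Euclidean norm of all the weights.

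**Gram matrices and leverage.** Put $K_k=H_k^\top H_k$. When $K_k$ is invertible, $P_k=H_kK_k^{-1}H_k^\top$ is an orthogonal projection, and $\eta_v=(P_k)_{vv}\in[0,1]$ is the *leverage* of neuron $v$.

**Benchmark.** For a loss $\ell:\mathbb R^{c\times n}\to\mathbb R$ and $\lambda>0$, let
$$Q(\theta)=\ell(f)+\frac\lambda2\left(\|W_1\|_F^2+\|W_{L+1}\|_F^2\right).$$
Call $\theta$ *feasible* if $\|W_k\|\le1$ for $2\le k\le L$. Let $Q^*$ be the infimum of $Q$ over feasible networks with $L$ hidden layers of **all widths**. For $L=1$ this is ordinary weight decay.

**Stationarity.** A point $\theta$ with $F(\theta)<\infty$ is *second-order stationary* for $F$ if
$$F(\theta')\ge F(\theta)-o(\|\theta'-\theta\|^2)\qquad\text{as }\theta'\to\theta.$$
This requires no differentiability. Local minima are understood to have finite value, so each of them is second-order stationary. We call $F$ *coercive* if $F(\theta)\to\infty$ as $\|\theta\|\to\infty$.

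## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Loss function).** The loss $\ell$ is convex and nonnegative, and $\ell(0)\le1$.

**Assumption 2 (Dataset).** The inputs are distinct, and their last coordinate equals $1$.

**Remark:** The condition $\ell(0)\le1$ only fixes the scale of $\varepsilon$. The constant coordinate supplies biases. Repeated inputs can be merged by redefining $\ell$. Both assumptions are in force throughout.

**Lemma 1.** *The vectors $\sigma(H^\top w)$, as $w$ varies, span $\mathbb R^n$ if $H=X$ or if $H$ has rank $n$. Consequently, for $m\ge n$ there is a network with all of $K_1,\dots,K_L$ invertible.*

*Proof.* If $H$ has rank $n$, then $H^\top w$ can be any coordinate vector. For $H=X$, choose a direction in which the inputs have distinct projections $t_1<\dots<t_n$, and take $t_0<t_1$. The matrix $(\sigma(t_i-t_{j-1}))_{i,j}$ is triangular with positive diagonal. ∎

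### 3.2 Single-layered ReLU Network

For $L=1$ and $\mu>0$, define
$$F_1(\theta)=Q(\theta)+\mu\prod_{v=1}^m\left(\|w_v\|^2+\|u_v\|^2\right)^2.$$

**Theorem 1.** *Let $\ell$ be differentiable and $m\ge cn+2$. For all $\lambda,\mu>0$:*

1. *$F_1$ is coercive.*
2. *Every local minimum $\theta$ of $F_1$ is global, and $F_1(\theta)=Q(\theta)=Q^*$.*

The proof is in Appendix A.

### 3.3 Multilayer Network of Nearly Linear Width

Fix $\varepsilon\in(0,1]$ and set
$$N=\frac{6nL}{\varepsilon},\quad \mu=\frac{\varepsilon}{3nL},\quad p=\left\lceil\frac L\varepsilon\ln N\right\rceil,\quad \alpha=\frac1{2\ln N},\quad \phi(r)=\int_0^r\frac{dt}{1+t^\alpha}.$$
With each inner sum running over the neurons of layer $k$, define
$$F_2(\theta)=Q(\theta)+\mu\sum_{k=2}^L\Big[\operatorname{tr}\big((W_k^\top W_k)^p\big)+\sum_v\phi(\|w_v\|^2)\Big]+\mu\sum_{k=1}^L\Big[\sum_v\phi(\eta_v)-3\ln\det K_k\Big].$$
Set $F_2=+\infty$ if some $K_k$ is singular. The trace is a soft spectral constraint, $\phi$ discourages small neurons, and the determinant prevents the features from collapsing.

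**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every $\lambda>0$ whenever*
$$m\ge C\,\frac{nL^2}{\varepsilon^2}\ln^2\frac{6nL}{\varepsilon}.$$

1. *$F_2$ is coercive, has compact sublevel sets, and attains a finite minimum.*
2. *Every second-order stationary point $\theta$ of $F_2$, and hence every local minimum, satisfies*
$$Q(\theta)\le Q^*+\varepsilon\qquad\text{and}\qquad\|W_k\|\le e^{\varepsilon/(2L)}\quad(2\le k\le L).$$

**Remarks:** (i) The width does not depend on $\lambda$, the input and output dimensions, or the separation between inputs.

(ii) Moving the excess norm of the inner layers equally into $W_1$ and $W_{L+1}$ gives a feasible network that computes the same function. Since $Q^*\le1$, its value is at most $e^{\varepsilon/2}(Q^*+\varepsilon)\le Q^*+3\varepsilon$.

(iii) Any point of finite loss that violates the conclusion can be escaped at second order or faster, at every depth. The inactive-neuron perturbation of [1] acts at third order.

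For $c=1$ and labels $y_i\in\{\pm1\}$, define the normalized margin
$$\gamma(\theta)=\frac{\min_iy_if_i}{\|W_1\|_F\prod_{k=2}^{L+1}\|W_k\|}.$$
Let $\gamma^*$ be its supremum over all widths. Lemma 1 gives $\gamma^*>0$.

**Corollary 1.** *Let $\theta$ be as in Theorem 2(2).*

1. *Suppose $\ell(f)=\sum_i\ell_0(-y_if_i)$, where $\ell_0$ is convex, nondecreasing and differentiable. If $\lambda<\gamma^*\ell_0'(0)$, then $\theta$ has zero training error. This holds even for $\varepsilon=1$.*
2. *If $\ell(f)=\max_i(1-y_if_i)_+$, $\lambda=\gamma^*/2$ and $\varepsilon<1/2$, then $\gamma(\theta)\ge(1-3\varepsilon)\gamma^*$.*

Theorem 2 is proved in Section 5 and the corollary in Appendix B.

### 3.4 Multilayer Network of Quadratic Width

Let $D=n(n+1)$, and let $e_q$ be the elementary symmetric polynomial of degree $q$. Let $\rho_k$ be the vector of the numbers $\|z_v\|^2$ in layer $k$, and put $\Pi=\prod_{k=2}^L\max\{1,\|W_k\|^2\}$. For any $\mu>0$, define
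$$F_3(\theta)=\ell(f)+\frac{\lambda\Pi}2\left(\|W_1\|_F^2+\|W_{L+1}\|_F^2\right)+\mu(\Pi-1)+\mu\sum_{k=1}^L\Big[e_{D+1}(\rho_k)^2-\operatorname{tr}\big(K_k^{1/4}\big)\Big].$$

**Theorem 3.** *Let $m\ge2n(n+1)$. For all $L\ge1$ and $\lambda,\mu>0$:*

1. *$F_3$ is finite, continuous and coercive.*
2. *Every local minimum of $F_3$ is feasible and is a global minimum of $F_3$, even among networks of all widths.*
3. *As $\mu\to0$, $Q(\theta)\to Q^*$ uniformly over the local minima $\theta$.*

The proof is in Appendix C.

## 4 Discussions

### 4.1 Network Size

The linear dependence on $n$ cannot be improved by any choice of regularizer.

**Proposition 1.** *For every $L$ and $X$, there are $\ell$ and $\lambda$ such that every network of width $m<n$ has $Q\ge Q^*+1/2$.*

*Proof.* Take $c=n$ and $\ell(f)=\|f-I\|$. If $m<n$, then $f$ is singular, so $Q\ge1$. By Lemma 1 and rescaling, some feasible network has $f=I$. Hence $Q^*\to0$ as $\lambda\to0$. ∎

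### 4.2 Regularizer

Width alone does not remove the bad local minima of $Q$. For $L\ge2$ we have $f=O(\|\theta\|\,\|W_1\|\,\|W_{L+1}\|)$ near the origin, so the origin is always a local minimum.

For $L=1$, take the inputs $(\pm2,1)$, the loss $\frac12\sum_i(f_i-1)^2$ and a small $\lambda$. Split the optimal network for the first sample equally among all neurons. Each neuron then has a strictly negative pre-activation on the second sample. This gives a local minimum with $Q\ge1/2$ at every width, although $Q^*\to0$ as $\lambda\to0$.

### 4.3 Local Search

The landscapes above yield convergence for any descent method that also tries small random steps.

**Proposition 2.** *Let $F$ be one of $F_1,F_2,F_3$, let $F(\theta_0)<\infty$, and fix $\delta>0$. Suppose that*
$$F(\theta_{t+1})\le\min\{F(\theta_t),F(\theta_t+\zeta_t)\},$$
*where $\zeta_t$ is uniform in the ball of radius $\delta$ and independent of the past. Then the iterates are bounded, and almost surely every limit point is a local minimum.*

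*Proof.* Boundedness follows from coercivity. By the conditional Borel–Cantelli lemma, the following holds almost surely for all balls $U$ with rational center and radius: if $U$ lies within distance $\delta$ of $\theta_t$ infinitely often, then $\theta_t+\zeta_t\in U$ for some $t$.

Let $\bar\theta$ be a limit point, so that $F(\theta_t)\downarrow F(\bar\theta)$. If $\bar\theta$ is not a local minimum, then $F<F(\bar\theta)$ on some such $U$ within distance $\delta/2$ of $\bar\theta$. Hitting $U$ contradicts $F(\theta_t)\ge F(\bar\theta)$. ∎

## 5 Proof of Theorem 2

We have $p\ge2$, $\alpha\le1/3$, $0<\phi'\le1$ and $\phi''<0$ on $(0,\infty)$. Moreover,
$$r^2\phi''(r)=-\frac{\alpha r^{1+\alpha}}{(1+r^\alpha)^2}\le-\frac\alpha4r^{1+\alpha}\qquad(0<r\le1).\tag{1}$$

For part (1), the weight penalties grow at least quadratically in $\|\theta\|$, whereas $\ln\det K_k\le O(\ln(2+\|\theta\|))$. The remaining terms are nonnegative, so $F_2$ is coercive. It is continuous as a map into $(-\infty,+\infty]$, and it is finite somewhere by Lemma 1. This proves part (1).

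For part (2), fix a second-order stationary point $\theta$ and put $A_k=W_k^\top W_k$. To treat all layers together, define
$$(\psi_k(x),\phi_k)=\begin{cases}(x^p,\ \phi),&2\le k\le L,\\ (\lambda x/(2\mu),\ 0),&k\in\{1,L+1\}.\end{cases}$$
The weight penalty of layer $k$ in $F_2/\mu$ is then $\operatorname{tr}\psi_k(A_k)+\sum_v\phi_k(\|w_v\|^2)$. Define the *load* of a neuron and of a layer by
$$g_v=w_v^\top\psi_k'(A_k)w_v+\phi_k'(\|w_v\|^2)\|w_v\|^2,\qquad G_k=\sum_vg_v.$$

The proof has three steps.

- **Step 1:** each layer has load at most $N$.
- **Step 2:** each hidden layer has a neuron whose weights all vanish.
- **Step 3:** these neurons certify near-optimality.

**Step 1.** We first show that
$$W_{k+1}=W_{k+1}P_k=Z_{k+1}K_k^{-1}H_k^\top\qquad(1\le k\le L).\tag{2}$$
Write $W=W_{k+1}$, $B=WW^\top$ and $E=W(I-P_k)W^\top$, so that $0\preceq E\preceq B$. Replace $W$ by $W-sW(I-P_k)$ for small $s>0$. No pre-activation changes and no row norm increases. The trace penalty has derivative $-2\operatorname{tr}(\psi_{k+1}'(B)E)$ at $s=0$. This is negative unless $E=0$, because the range of $E$ lies in that of $B$. Stationarity gives (2).

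The function $F_2$ is convex in $W_{L+1}$, so $W_{L+1}$ is optimal given the other layers. Thus $f$ minimizes $\ell(f)+\frac\lambda2\operatorname{tr}(fK_L^{-1}f^\top)$. With $\Xi=fK_L^{-1}$, we obtain
$$-\lambda\Xi\in\partial\ell(f),\qquad\langle\Xi,f\rangle=\|W_{L+1}\|_F^2,\qquad\frac\lambda2\|W_{L+1}\|_F^2\le\ell(0)\le1.\tag{3}$$

Next multiply $W_k$ by $\sqrt t$ and divide $W_{k+1}$ by $\sqrt t$. The output and all leverages are unchanged, while $\ln\det K_k$ gains $n\ln t$. Differentiating at $t=1$ gives $G_k=G_{k+1}+3n$. Therefore
$$\frac\lambda2\|W_1\|_F^2=\frac\lambda2\|W_{L+1}\|_F^2+\varepsilon,\qquad G_k\le\frac1\mu+3nL\le N.\tag{4}$$
For $2\le k\le L$ we have $\|W_k\|^{2p}\le G_k\le N$. This proves $\|W_k\|\le e^{\varepsilon/(2L)}$.

**Step 2.** The following lemma is proved in Section 5.1.

**Lemma 2.** *Every hidden neuron with $w_v\ne0$ has $g_v\ge\alpha/(C_0p)$, where $C_0=(112e^2)^{3/2}$.*

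By (4), the number of such neurons in one layer is at most
$$C_0Np/\alpha\le24\,C_0\,nL^2\varepsilon^{-2}\ln^2N.$$
With $C=25C_0$, every hidden layer therefore has a neuron with $w_v=0$. For this neuron $h_v=0$, and (2) gives $u_v=0$.

**Step 3.** Take such a neuron in layer $k$. Give it incoming weights $\sqrt s\,w$, where $w$ is arbitrary and $s\downarrow0$. Put
$$h=\sigma(H_{k-1}^\top w),\qquad\hat h=H_kK_k^{-1}h,$$
using the unperturbed matrices. Then $K_k$ becomes $K_k+shh^\top$. Recompute $W_{k+1}$ by the last expression in (2), with $Z_{k+1}$ held fixed. The parameters move by $O(\sqrt s)$, and the output is unchanged. The penalties change as follows.

- The weight penalty of layer $k$ grows by at most $s\,w^\top[\psi_k'(A_k)+\mathbf 1_{k\ge2}I]w+O(s^2)$.
- The matrix $W_{k+1}W_{k+1}^\top=Z_{k+1}K_k^{-1}Z_{k+1}^\top$ changes by $-sW_{k+1}\hat h\hat h^\top W_{k+1}^\top+O(s^2)$. Its diagonal entries do not increase.
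- The new neuron has leverage at most $s\|\hat h\|^2$, and no other leverage increases.
- The term $\ln\det K_k$ grows by $s\|\hat h\|^2+O(s^2)$.

Since $F_2$ cannot decrease at order $s$,
$$\hat h^\top\big[A_{k+1}\psi_{k+1}'(A_{k+1})+2I\big]\hat h\le w^\top\big[\psi_k'(A_k)+\mathbf 1_{k\ge2}I\big]w.\tag{5}$$

Define the positive semidefinite $n\times n$ matrices
$$M_k=K_k^{-1}H_k^\top\big(pA_{k+1}^{p-1}+I\big)H_kK_k^{-1}\quad(1\le k<L),\qquad M_L=\frac\lambda{2\mu}\Xi^\top\Xi.$$
The left side of (5) is at least $h^\top M_kh$. For $k<L$ this follows from $px^{p-1}\le px^p+1$ on $x\ge0$. For $k=L$ it follows from $W_{L+1}\hat h=\Xi h$.

For $k\ge2$, choose $w=H_{k-1}K_{k-1}^{-1}z$ with $z\in\mathbb R^n$ arbitrary. For $k=1$, leave $w\in\mathbb R^d$ arbitrary. Then (5) gives
$$\sigma(z)^\top M_k\sigma(z)\le z^\top M_{k-1}z\quad(2\le k\le L),\qquad\sigma(X^\top w)^\top M_1\sigma(X^\top w)\le\frac\lambda{2\mu}\|w\|^2.\tag{6}$$

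Now let $\theta'$ be a feasible network of any width. Sum (6) over its neurons. Feasibility gives $Z_k'^\top Z_k'\preceq K_{k-1}'$, so
$$\operatorname{tr}(M_kK_k')\le\operatorname{tr}(M_{k-1}Z_k'^\top Z_k')\le\operatorname{tr}(M_{k-1}K_{k-1}')\quad(2\le k\le L),$$
and $\operatorname{tr}(M_1K_1')\le\frac\lambda{2\mu}\|W_1'\|_F^2$. Chaining these inequalities yields $\|\Xi H_L'^\top\|_F\le\|W_1'\|_F$. Hence
$$\langle\Xi,f'\rangle\le\|W_1'\|_F\|W_{L+1}'\|_F.\tag{7}$$
By (3), (7) and (4),
$$\begin{aligned}Q(\theta')&\ge\ell(f)-\lambda\langle\Xi,f'-f\rangle+\frac\lambda2\left(\|W_1'\|_F^2+\|W_{L+1}'\|_F^2\right)\\&\ge\ell(f)+\lambda\|W_{L+1}\|_F^2=Q(\theta)-\varepsilon.\end{aligned}$$
Taking the infimum over $\theta'$ proves the theorem. ∎

### 5.1 Proof of Lemma 2

Let $v$ lie in layer $k$, and drop the index $v$ from $w,u,h,\eta,g$. Put $r=\|w\|^2$, $P=P_k$ and $B=W_{k+1}W_{k+1}^\top$. Since $w$ is a nonzero row of $W_k$, it lies in the range of $A_k$, so $g>0$.

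**The compensated rescaling.** Multiply $w$ by $\sqrt{1+s}$, and recompute $W_{k+1}$ by (2) with $Z_{k+1}$ held fixed. This is a smooth curve through $\theta$, along which all later pre-activations are constant.

The matrix $K_k$ becomes $K_k+shh^\top$. Its inverse is
$$K_k^{-1}-\tau K_k^{-1}hh^\top K_k^{-1},\qquad\tau=\frac{s}{1+s\eta}.$$
Since $u=Z_{k+1}K_k^{-1}h$, the matrix $B$ becomes $B-\tau uu^\top$. Up to an additive constant, $F_2/\mu$ along the curve equals
$$\Phi(s)=\operatorname{tr}\psi_k(A_k+sww^\top)+\phi_k((1+s)r)+\Theta(\tau)-3\ln(1+s\eta),$$
where, writing $u(j)$ for the entries of $u$,
$$\begin{aligned}\Theta(\tau)={}&\operatorname{tr}\psi_{k+1}(B-\tau uu^\top)+\sum_j\phi_{k+1}\big(B_{jj}-\tau u(j)^2\big)\\&+\phi\big(\eta+\tau\eta(1-\eta)\big)+\sum_{i\ne v}\phi\big(\eta_i-\tau P_{iv}^2\big).\end{aligned}$$
Any argument of $\phi$ that vanishes at $\tau=0$ vanishes identically. Thus $\Phi$ is smooth near zero, and stationarity gives $\Phi'(0)=0$ and $\Phi''(0)\ge0$.

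**First-order condition.** The equation $\Phi'(0)=0$ reads
$$\Theta'(0)=3\eta-g.\tag{8}$$
The first two terms of $\Theta$ have total derivative $-b$ at zero, where $b=R_{vv}$ and
$$R=W_{k+1}^\top\Big[\psi_{k+1}'(B)+\operatorname{diag}\big(\phi_{k+1}'(B_{jj})\big)\Big]W_{k+1}.$$
We have $R\succeq0$, $R=PRP$ and $\operatorname{tr}R=G_{k+1}\le N$. Therefore $0\le b\le N\eta$.

Since $\sum_{i\ne v}P_{iv}^2=\eta(1-\eta)$, the last two terms of $\Theta$ have total derivative in $[-\eta,\eta]$. Thus (8) gives
$$b+2\eta\le g\le b+4\eta\le N^2\eta.\tag{9}$$
In particular, $\eta>0$.

If $g>1/2$, the lemma holds. So assume $g\le1/2$. Then $\eta\le1/4$ by (9). If $k\ge2$, then also $r\le1$, because $r/(1+r^\alpha)\le g$.

**Second-order condition.** For $A\succeq0$ and any vector $x$,
$$\begin{aligned}\frac{d^2}{ds^2}\Big|_{s=0}\operatorname{tr}\big((A\pm sxx^\top)^p\big)&=p\sum_{j=0}^{p-2}(x^\top A^jx)(x^\top A^{p-2-j}x)\\&\le p(p-1)\|x\|^2\,x^\top A^{p-2}x\\&\le2p\|x\|^2\big(p\,x^\top A^{p-1}x+\|x\|^2\big).\end{aligned}\tag{10}$$
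The first inequality is Hölder's inequality in an eigenbasis of $A$. The second uses $pa^{p-2}\le2pa^{p-1}+2$ for $a\ge0$, which follows by treating $a\ge1/2$ and $a<1/2$ separately.

We now bound each contribution to $\Phi''(0)$. Let $q=\max\{r,\eta\}$ if $k\ge2$, and $q=\eta$ if $k=1$.

- *Incoming trace.* It contributes zero if $k=1$. Otherwise $\phi'(r)\ge1/2$, and (10) bounds it by $4prg$.
- *Outgoing trace in $\Theta''(0)$.* It contributes zero if $k=L$. Otherwise (2) and Step 1 give $\|u\|^2\le\|W_{k+1}\|^2\eta\le3\eta$. By (10) and (9), it is at most $6p\eta(b+3\eta)\le9p\eta g$.
- *The change of variable and the logarithm.* Since $\tau'(0)=1$ and $\tau''(0)=-2\eta$, these contribute $-2\eta\Theta'(0)+3\eta^2$. By (8), this is at most $2\eta g$.
- *The terms containing $\phi''$.* All are nonpositive. They include $\eta^2(1-\eta)^2\phi''(\eta)$ and, for $k\ge2$, $r^2\phi''(r)$. By (1), their sum is at most $-\alpha q^{1+\alpha}/8$.

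Adding these bounds gives
$$0\le\Phi''(0)\le14pqg-\frac\alpha8q^{1+\alpha}.$$
By (9), $q^\alpha\ge(g/N^2)^\alpha=g^\alpha/e$. Therefore
$$g^{1-\alpha}\ge\frac{\alpha}{112\,e\,p}.$$
Finally, $p/\alpha\le\frac N3\ln^2N+2\ln N\le N^2$ and $1/(1-\alpha)\le3/2$. It follows that
$$\frac1g\le(112e)^{3/2}\,\frac p\alpha\left(\frac p\alpha\right)^{\alpha/(1-\alpha)}\le(112e)^{3/2}N^{3\alpha}\,\frac p\alpha=\frac{C_0p}\alpha.\qquad∎$$

## 6 Conclusions

Coercivity is compatible with optimality of all local minima in fully connected ReLU networks of any depth. Nearly linear width gives near-optimality against networks of every width, and quadratic width gives exact global optimality. We do not know whether the factor $L^2/\varepsilon^2$ is necessary, or whether a regularizer that depends only on the weights can achieve Theorem 2.

## Appendix A: Proof of Theorem 1

Coercivity follows from $F_1\ge\frac\lambda2\|\theta\|^2$. Let $\theta$ be a local minimum, and put $r_v=\|w_v\|^2+\|u_v\|^2$.

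Suppose every $r_v$ is positive. Since $m\ge cn+2$, there is $\beta\ne0$ with
$$\sum_v\beta_vu_vh_v^\top=0,\qquad\sum_v\beta_vr_v=0.$$
Multiply both $w_v$ and $u_v$ by $\sqrt{1+s\beta_v}$. This preserves $Q$ and multiplies the product penalty by $\pi(s)=\prod_v(1+s\beta_v)^2$. For small $s\ne0$ we have $\pi(s)\pi(-s)<1$. One of the two signs therefore lowers $F_1$, a contradiction.

So some $r_v$ vanishes, and $F_1(\theta)=Q(\theta)$. We finish by the argument of [2]. Scaling all the weights keeps the product zero, and gives
$$\langle\nabla\ell(f),f\rangle+\frac\lambda2\|\theta\|^2=0.$$
Replacing the zero neuron by $(\sqrt s\,w,\sqrt s\,u)$ makes the product $O(s^2)$. Hence, for all $w$ and $u$,
$$\big\langle\nabla\ell(f),u\,\sigma(X^\top w)^\top\big\rangle+\frac\lambda2\left(\|w\|^2+\|u\|^2\right)\ge0.$$
Sum this over the neurons of any network $\theta'$ and use convexity. We get
$$Q(\theta')\ge\ell(f)-\langle\nabla\ell(f),f\rangle=Q(\theta).$$
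Thus $F_1(\theta)=Q^*$, while $F_1\ge Q\ge Q^*$ everywhere. ∎

## Appendix B: Proof of Corollary 1

(1) By (3), $\lambda\Xi_i=y_i\ell_0'(-y_if_i)$. Apply (7) to networks whose inner layers have norm one and whose margins tend to $\gamma^*$. This gives $\gamma^*\sum_i\ell_0'(-y_if_i)\le\lambda$. Each term is nonnegative, so $\ell_0'(-y_if_i)<\ell_0'(0)$ for every $i$. Convexity then implies $y_if_i>0$.

(2) Rescaling networks of nearly maximal margin shows that $Q^*\le\lambda/\gamma^*=1/2$. Put $a=\min_iy_if_i$ and $s=\|W_1\|_F\|W_{L+1}\|_F$. Theorem 2 gives $(1-a)_++\lambda s\le\frac12+\varepsilon$. Hence $a>0$ and $\lambda s\le\frac12+\varepsilon$, and
$$a\ge\frac12-\varepsilon+\lambda s\ge\frac{\lambda s}{1/2+\varepsilon}=\frac{\gamma^*s}{1+2\varepsilon}.$$
The norms of the inner layers have product at most $e^{\varepsilon/2}$, and $e^{-\varepsilon/2}/(1+2\varepsilon)\ge1-3\varepsilon$. ∎

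## Appendix C: Proof of Theorem 3

We use the Marcus–Lopes inequality [17]. If $a,b$ are positive vectors of the same length, at least $q$, and $q\ge2$, then
$$e_q(a+b)^{1/q}\ge e_q(a)^{1/q}+e_q(b)^{1/q},$$
with equality only when $a$ and $b$ are proportional.

We also need to turn small changes in activations into small changes in weights.

**Lemma 3.** *In the following, all limits are as $t\to0$.*

1. *If $Y_t\to Y$ and $Y_t^\top Y_t=Y^\top Y$, there are orthogonal matrices $O_t\to I$ with $O_tY=Y_t$.*
2. *Let $H$ have full column rank and $\|W\|\le1$. If $H_t\to H$, $Z_t\to WH$ and $Z_t^\top Z_t\preceq H_t^\top H_t$, there are $W_t\to W$ with $\|W_t\|\le1$ and $W_tH_t=Z_t$.*

*Proof.* (1) Equal Gram matrices imply that an orthogonal solution exists. Choose $O_t$ closest to $I$. If $O_t\to O$ along a subsequence, then $OY=Y$. So $O_tO^\top$ is also a solution, and it tends to $I$. Minimality forces $O=I$.

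(2) With $H_t^+$ the pseudoinverse, put $P_t=H_tH_t^+$ and $A_t=Z_tH_t^+$. These converge to $P=HH^+$ and $A=WP$, and $\|A_t\|\le1$. Since $W(I-P)W^\top\preceq I-AA^\top$, we can write $W(I-P)=(I-AA^\top)^{1/2}\Gamma$ with $\|\Gamma\|\le1$. Define
$$W_t=A_t+(I-A_tA_t^\top)^{1/2}\,\Gamma\,(I-P_t).$$
Then $W_t\to W$ and $W_tH_t=Z_t$. Also $A_t(I-P_t)=0$, which gives $W_tW_t^\top\preceq I$. ∎

**Coercivity.** Finiteness and continuity of $F_3$ are immediate. Since $\|H_k\|_F^2\le\Pi\|W_1\|_F^2\|X\|^2$, there is $C_1=C_1(X,L)$ with
$$\sum_k\operatorname{tr}\big(K_k^{1/4}\big)\le C_1\big(\Pi\|W_1\|_F^2\big)^{1/4}.\tag{11}$$
Put $S=\Pi(1+\|W_1\|_F^2+\|W_{L+1}\|_F^2)$. Then
$$F_3\ge\min\{\lambda/2,\mu\}\,S-\mu C_1S^{1/4}-\mu,$$
and $S\to\infty$ as $\|\theta\|\to\infty$. This proves part (1).

Now let $\theta$ be a local minimum.

**Step 1: each layer has at most $D$ active neurons.** Suppose layer $k$ has more. Pairs of symmetric $n\times n$ matrices form a space of dimension $D$. So there is $\beta\ne0$, supported on the active neurons, with
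$$\sum_v\beta_vz_vz_v^\top=\sum_v\beta_vh_vh_v^\top=0.$$
Let $T_s=\operatorname{diag}(\sqrt{1+s\beta_v})$. Lemma 3(1) gives orthogonal matrices $O_s,O_s'\to I$ with $O_sZ_k=T_sZ_k$ and $O_s'H_k=T_sH_k$. Replace $W_k$ by $O_sW_k$ and $W_{k+1}$ by $W_{k+1}O_s'^\top$.

This preserves the norms of all weight matrices, all Gram matrices, and the pre-activations of every other layer. The only change in $F_3$ is that $\rho_k$ becomes $\rho_k+s\xi$, where $\xi_v=\beta_v\|z_v\|^2$. We have $\xi\ne0$, and taking a trace gives $\sum_v\xi_v=0$. So the vectors $\rho_k\pm s\xi$ are not proportional. By the Marcus–Lopes inequality on the active coordinates, one sign strictly lowers $e_{D+1}$. This is a contradiction.

In particular, $e_{D+1}(\rho_k)=0$ for every $k$.

**Step 2: $\theta$ is feasible.** Suppose $\|W_k\|>1$ for some $2\le k\le L$. Divide $W_k$ by $t$ and multiply $W_1$ by $t$, with $t$ slightly above one. This preserves $f$ and $\Pi\|W_1\|_F^2$, and strictly lowers $\Pi$. The terms $e_{D+1}(\rho_j)$ remain zero, and no $K_j$ decreases. So $F_3$ decreases, a contradiction.

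Also, inactive neurons have $w_v=0$ in layer $1$ and $u_v=0$ in layer $L$. Otherwise, shrinking these weights would lower the weight decay and change nothing else.

**Step 3: every $H_k$, $1\le k\le L$, has rank $n$.** Let $k$ be the first layer where this fails. By Lemma 1, some $h=\sigma(H_{k-1}^\top w)$ lies outside the range of $K_k$. Add $\delta w$ to the incoming weights of an inactive neuron in layer $k$, where $0<\delta\le1$. The new Gram matrix satisfies
$$K_k+\delta^2hh^\top\succeq\delta^2(K_k+hh^\top).$$
Hence one eigenvalue that was zero is now at least a positive constant times $\delta^2$, and no eigenvalue decreases. So $\operatorname{tr}(K_k^{1/4})$ grows by at least a positive constant times $\sqrt\delta$.

Each later Gram matrix changes by $O(\delta)$. Its zero eigenvalues cannot decrease, so its trace term falls by at most $O(\delta)$. Earlier Gram matrices are unchanged, and all other terms of $F_3$ are locally Lipschitz. Thus $F_3$ decreases for small $\delta$, a contradiction.

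**Step 4: $\theta$ is global.** Let $\theta^*$ be a global minimum of $F_3$ at any width $m'\ge m$. Steps 1 and 2 apply to it. Delete its inactive neurons, which does not increase $F_3$. Since $m\ge2D$, we can place its remaining neurons at positions that are inactive in $\theta$, and pad it with zeros to width $m$.

For $t\in[0,1]$ and $1\le k\le L$, put
$$Z_k(t)=\sqrt{1-t}\,Z_k+\sqrt t\,Z_k^*,\qquad H_k(t)=\sigma(Z_k(t)).$$
Define $W_1(t)$ and $W_{L+1}(t)$ by the same linear combination. The two networks use disjoint sets of neurons, so
$$K_k(t)=(1-t)K_k+tK_k^*,\qquad Z_k(t)^\top Z_k(t)\preceq K_{k-1}(t)\quad(k\ge2).$$
By Step 3 and Lemma 3(2), there are inner weights that realize these pre-activations, such that $\theta(t)$ is feasible and $\theta(t)\to\theta$ as $t\to0$.

By the last part of Step 2, the output and the weight decay of $\theta(t)$ interpolate linearly between those of $\theta$ and $\theta^*$. The map $K\mapsto-\operatorname{tr}(K^{1/4})$ is convex. Every nonzero monomial of $e_{D+1}(\rho_k(t))$ involves a neuron of $\theta^*$, so $e_{D+1}(\rho_k(t))^2=O(t^2)$. Therefore
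$$F_3(\theta(t))\le(1-t)F_3(\theta)+tF_3(\theta^*)+O(t^2).$$
Local minimality gives $F_3(\theta)\le F_3(\theta^*)$. Narrower networks can be padded with zeros without changing $F_3$, so part (2) follows.

For part (3), fix a feasible $\theta'$ of any width. By (11) and Steps 1, 2 and 4, there is $C_2$ independent of $\mu$ and $\theta$ such that
$$Q(\theta)-C_2\mu\big(1+Q(\theta)\big)\le F_3(\theta)\le F_3(\theta').$$
The right side tends to $Q(\theta')$ as $\mu\to0$. Taking the infimum over $\theta'$, and using $Q(\theta)\ge Q^*$, completes the proof. ∎
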